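\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Statistical-Query and Low-Degree Limits on\\ Unsupervised Dictionary Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LL} showed that Low-Rank Representation (LRR) recovers a corrupted $n\times n$ matrix whatever its row-space coherence $\mu_2$, given an incoherent dictionary of rank $O(n/\log n)$ that contains the column space. We ask whether such a dictionary can be found without supervision, when the errors lie inside a random set of entries and need not fill it. Let $r$ be the rank, $\mu_1$ the column-space coherence, and $b=n/(\mu_2r)$. For $b\geq 2t$, $rb\leq n^{1/4}$ and $r\geq(Cb/t)^t\log n$, we construct clustered data with $\mu_1\leq6$ in which any $2t$ observed columns are distributed exactly as pure corruption. Detecting the clusters takes $n^{\Omega(t)}$ statistical queries or tolerance $n^{-\Omega(t)}$, and polynomials of degree $t^2$ cannot do it. For $b\geq8\log n$, any procedure that finds a suitable dictionary does detect them. The query bound is superpolynomial already at rank $(\log n)^{\omega(1)}$, whereas the known planted clique barrier needs $\mu_1r>\sqrt n$. A rank-one version needs only $(Cb/t)^t\leq\mu_1\leq\sqrt n$ in place of the lower bound on $r$. We also prove a converse. If $\mu_1r\leq(b/(Ct))^t$, a semidefinite program of size $n^{O(t)}$ recovers the matrix exactly at corruption rate $1/5$, provided that $b\geq C\log n$ and $\mu_1r(Cr)^t\leq\sqrt{n/\log n}$.
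\end{abstract}

\section{Introduction}

Many data matrices have the form $X=L_0+S_0$, where $L_0\in\mathbb{R}^{n\times n}$ has small rank $r_0$ and $S_0$ holds gross errors at unknown places. Robust Principal Component Analysis (RPCA) separates the two terms by solving
\begin{equation}\label{eq:rpca}
\min_{L,S}\|L\|_*+\lambda\|S\|_1,\quad\textrm{s.t.}\quad X=L+S.
\end{equation}
Its guarantee \citep{CLMW} deteriorates as the coherence parameters of $L_0$ grow. \citet{LL} observed that clusters among the columns of $L_0$ enlarge the row-space coherence $\mu_2$ while the column-space coherence $\mu_1$ stays small. They therefore turned to Low-Rank Representation (LRR) \citep{LRR},
\begin{equation}\label{eq:lrr}
\min_{Z,S}\|Z\|_*+\lambda\|S\|_1,\quad\textrm{s.t.}\quad X=AZ+S,
\end{equation}
and obtained a guarantee in which $\mu_2$ does not appear. It requires a dictionary $A$, fixed in advance, that is \emph{qualified} in the sense that
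\begin{equation}\label{eq:qual}
U_0\subseteq U_A\quad\textrm{and}\quad\mu_1(A)\rank(A)\leq c_0n/\log n.
\end{equation}
Here $U_0$ and $U_A$ are the column spaces of $L_0$ and $A$, and $c_0$ is a numerical constant.

Condition \eqref{eq:qual} looks mild, since the dictionary may have almost $n$ dimensions even when $L_0$ has very few. Liu and Li propose to build it from the output of RPCA, and they leave the design of other learning procedures open. The natural improvement of their theorem is thus a solution to the following problem.

\begin{problem}[Dictionary Pursuit]\label{pb}
Suppose that $r_0$ and $\mu_1(L_0)$ are small while $\mu_2(L_0)$ may be large. Given only $X$, at what computational cost can one find a qualified dictionary, or recover $L_0$?
\end{problem}

Two obstructions are known \citep{Chen}. Recovery can be impossible when $\mu_2r_0$ exceeds a constant multiple of $n/\log n$. Under planted clique assumptions, it is also intractable when $\mu_1r_0$ and $\mu_2r_0$ both exceed $n^{1/2+\epsilon}$. The second obstruction does not reach Problem~\ref{pb}, because a block with many more than $\sqrt{n\log n}$ rows, planted in independent noise, shows up in the column sums.

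We find a third obstruction at much smaller rank. It is governed by
\[
\kappa=\mu_1r_0\qquad\textrm{and}\qquad b=\frac{n}{\mu_2r_0},
\]
and $b$ can be read as the size of the smallest cluster. Throughout, the errors lie inside a random set of entries of constant density, and they are allowed to vanish on part of that set. Our contributions are as follows.
\begin{itemize}
\item[$\diamond$] We construct data with $\mu_1\leq6$ in which any $2t$ columns of $X$ have exactly the law of pure corruption, whenever $b\geq2t$, $r_0b\leq n^{1/4}$ and $r_0\geq(Cb/t)^t\log n$. Detecting that $L_0\neq0$ then takes $n^{\Omega(t)}$ statistical queries or tolerance $n^{-\Omega(t)}$, and is impossible for polynomials of degree $t^2$ (Theorem~\ref{thm:lower}). For $b=\lceil\log^2n\rceil$, we can let $t\to\infty$ as soon as the rank is superpolylogarithmic.
\item[$\diamond$] On these data LRR is exact with a supervised dictionary and a suitable $\lambda$, while RPCA with $\lambda=1/\sqrt n$ returns zero. For $b\geq8\log n$, finding any qualified dictionary is at least as hard as the detection problem (Corollary~\ref{cor:dict}).
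\item[$\diamond$] At rank one the construction works for $(Cb/t)^t\leq\kappa\leq\sqrt n$. Conversely, if $\kappa\leq(b/(Ct))^t$, then a semidefinite program of size $n^{O(t)}$ recovers $L_0$ exactly, with no dictionary and no assumption on the singular values (Theorem~\ref{thm:upper}). This needs corruption rate at most $1/5$, $b\geq C\log n$ and $\kappa(Cr_0)^t\leq\sqrt{n/\log n}$.
\end{itemize}
The lower bounds are unconditional, but they concern two restricted models of computation. Such bounds do not rule out all algorithms; \citet{JV} give a subspace recovery problem on which the low-degree prediction fails.

The work closest to ours in technique is that of \citet{BKS} on unbalanced bicliques in random graphs. They certify in time $n^{O(1/\epsilon)}$ that there is no biclique with sides $n^\epsilon$ and roughly $\sqrt n$. They also prove a low-degree bound, at degree $\Omega(1/\epsilon)$, for sides $n^{0.1}$ and $n^{1/2+\epsilon}$, with a planting that corrects the vertex degrees. Our planting corrects all moments up to order $2t$, which lets the long side be $n^{1-o(1)}$. Our algorithm borrows their use of products of columns, and carries it from bicliques to the exact recovery of real low-rank matrices. Moment matching is a standard source of statistical query bounds \citep{DKS}, and the largest atom of a $2t$-wise independent law was studied by \citet{PYY}. The additional requirement here is that the rest of the law be a legal corruption.

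Section~\ref{sec:not} fixes notation and Section~\ref{sec:res} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs, and Section~\ref{sec:con} lists what remains open.

\section{Summary of Main Notations}\label{sec:not}

Data matrices are $n\times n$, and their columns are the data points. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The entrywise product is $\circ$, the identity matrix is $\Id$, and $\one_C$ is the indicator vector of a set $C$. Logarithms are natural.

If $L_0$ has rank $r_0$ and skinny SVD $U_0\Sigma_0V_0^T$, then
\[
\mu_1(L_0)=\frac n{r_0}\max_i\|U_0^Te_i\|^2,\qquad\mu_2(L_0)=\frac n{r_0}\max_j\|V_0^Te_j\|^2.
\]
For $r,\kappa,b\geq1$, the class $\cL(r,\kappa,b)$ consists of the zero matrix and all matrices with
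\[
r_0\leq r,\qquad\max_i\|U_0^Te_i\|^2\leq\kappa/n,\qquad\max_j\|V_0^Te_j\|^2\leq1/b.
\]
For independent $Ber(p)$ bits $x_j$, the \emph{characters} $\chi_J=\prod_{j\in J}\big((x_j-p)/\sqrt{p(1-p)}\big)$ form an orthonormal basis of the functions of $x$.

\section{On the Cost of Avoiding $\mu_2$ without Supervision}\label{sec:res}

\subsection{Corruptions and Tests}

Fix $0<\rho\leq1/5$. Let $\bar S$ be independent of $L_0$, with i.i.d.\ entries equal to $1$, $-1$ and $0$ with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. Let $\Omega$ be its support. We call $S_0$ \emph{admissible} if it vanishes outside $\Omega$, and \emph{trimmed} if it is obtained from $\bar S$ by setting some entries to zero. In both cases $S_0$ may depend on $L_0$ and $\bar S$. Our lower bound uses only trimmed errors, and our algorithm handles all admissible ones.

Trimming never hurts \eqref{eq:rpca} or \eqref{eq:lrr}, by the elimination argument of \citet{CLMW}. A trimmed instance is also an instance of the noisy model of \citet[Theorem 2]{LL} at any positive noise level: give the removed errors a tiny magnitude and let the noise cancel them.

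Put $p=\rho/6$, and let $\mathbb{P}_0$ be the law of a matrix with i.i.d.\ $Ber(p)$ entries. This is a trimmed instance with $L_0=0$, which we call \emph{pure corruption}. An exact recovery method must distinguish it from any instance with $L_0\neq0$.

In our examples the rows of $X$ are i.i.d.\ once the clusters are fixed. A \emph{statistical query} of tolerance $\tau$ is a function $\phi:\{0,1\}^n\to[-1,1]$, and a valid answer is any number within $\tau$ of the mean of $\phi$ under the law of a row \citep{Kearns,FGRVX}. Queries may be adaptive and randomized, and computation is free. Our second model consists of low-degree polynomials in all entries of $X$ \citep{Hopkins}.

\subsection{Hiding the Clusters}

\noindent\textbf{Main Result:} Errors can mask small clusters up to any prescribed order.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c_\rho=52/p^2$ and let $n$ be sufficiently large in terms of $\rho$. Let $t,b,r$ be positive integers with $b\geq2t$ and $rb\leq n^{1/4}$. Suppose that one of the following holds:
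\begin{align*}
&\textup{(I)}\quad r\geq36(c_\rho b/t)^t\log n\ \textrm{ and }\ \kappa=6r;\\
&\textup{(II)}\quad r=1\ \textrm{ and }\ 2(c_\rho b/t)^t\leq\kappa\leq\sqrt n.
\end{align*}
Then there is a random matrix $X=L_0+S_0\in\{0,1\}^{n\times n}$, with $S_0$ trimmed and with law $\mathbb{P}_1$, that has the following properties.
\begin{itemize}
\item[(a)] With probability at least $1-n^{-10}$, $L_0$ has rank $r$ and lies in $\cL(r,\kappa,b)$. Its nonzero columns form $r$ clusters of $b$ equal points. In case (I), $\mu_1(L_0)\leq6$ on this event.
\item[(b)] Given the positions of the clusters, the rows of $X$ are i.i.d., and any $2t$ columns of $X$ have exactly the same joint law as under $\mathbb{P}_0$.
\item[(c)] There are valid answers under which any algorithm that makes $q$ statistical queries of tolerance $\tau$ distinguishes $\mathbb{P}_1$ from $\mathbb{P}_0$ with advantage at most $qn^{-t/3}/\tau$.
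\item[(d)] Every polynomial $f$ of degree at most $t^2$ satisfies $|\E_1f-\E_0f|\leq n^{-t/8}\sqrt{\mathrm{Var}_0f}$.
\item[(e)] With probability $1-o(1)$, RPCA with $\lambda=1/\sqrt n$ returns $L=0$. With probability $1-o(1)$, LRR with $A=U_0$ and $\lambda=8\sqrt n$ returns $AZ=L_0$.
\end{itemize}
\end{theorem}

For example, take $b=\lceil\log^2n\rceil$ in case (I). Every rank $r=(\log n)^{\omega(1)}$ up to $n^{1/5}$ allows $t\to\infty$. Rank $n^\delta$, for any fixed $0<\delta\leq1/5$, allows $t=\Omega(\log n/\log\log n)$.

The obstacle is computational once $b\geq2\log n$. Under $\mathbb{P}_1$, the construction gives with high probability an all-ones submatrix with $b$ columns and $h=\lceil\sqrt n\rceil$ rows. Under $\mathbb{P}_0$ this has probability at most $n^{b+h}p^{bh}=o(1)$. So exhaustive search separates the two laws.

Part (e) shows that Algorithm 1 of \citet{LL} fails here, since its first step leaves nothing from which to build a dictionary. The next statement covers every other way of building one.

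\begin{corollary}[Dictionary pursuit]\label{cor:dict}
In the setting of Theorem~\ref{thm:lower}, let $b\geq8\log n$. Suppose that a procedure returns a qualified dictionary with probability at least $2/3$, for every $L_0\in\cL(r,\kappa,b/4)$ and every trimmed $S_0$. Then one call to it and one LRR program distinguish $\mathbb{P}_1$ from $\mathbb{P}_0$ with advantage at least $1/3-o(1)$.
\end{corollary}

Case (II) can also be viewed as a planted biclique problem with an adversary who deletes edges outside the biclique. For $\kappa\ll\sqrt{n/\log n}$, vertex degrees solve it when there are no deletions. \citet{BBKS} remarked that they knew of no problem in which such a monotone adversary creates a computational gap. Case (II) gives one in our two models.

\subsection{An Unsupervised Algorithm at the Same Threshold}

We now show that the scale $(b/t)^t$ is the right one. Our algorithm follows the sum-of-squares approach to robust estimation \citep{HL,KSS}. It searches for a matrix $L$ in the class together with an error pattern $W$ that looks random up to order $2t$.

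Enlarging $\Omega$ by independent entries keeps $S_0$ admissible, so for the algorithm we may take $\rho=1/5$. Put $\epsilon=1/100$ and $\gamma=6\sqrt{t\log n/n}$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ copies of $Ber(\rho)-\rho$. For $\bj=(j_1,\dots,j_{2t})\in[n]^{2t}$ define
\[
d_\bj(W)=\frac1n\sum_{i=1}^n\prod_{a=1}^{2t}(W_{ij_a}-\rho)-\E\prod_{a=1}^{2t}\zeta_{j_a}.
\]
The variables are $n\times n$ matrices $L,W$, symmetric $n\times n$ matrices $P,Q$, and an $n^2\times n^2$ matrix $R$. Write $\cP_W(M)=W\circ M$ and $\cP_T(M)=M-(\Id-Q)M(\Id-P)$, and let $\mathcal I$ be the identity operator. The constraints, for all $i$, $j$ and $\bj$, are
\begin{equation}\label{eq:sys}
\begin{gathered}
W\circ W=W,\qquad(1-W_{ij})(L_{ij}-X_{ij})=0,\\
P^2=P,\qquad Q^2=Q,\qquad QL=L=LP,\\
\tr P\leq r,\qquad Q_{ii}\leq\kappa/n,\qquad P_{jj}\leq1/b,\\
(\rho+\epsilon)\mathcal I-\cP_T\cP_W\cP_T=R^TR,\qquad d_\bj(W)^2\leq\gamma^2.
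\end{gathered}
\end{equation}

A \emph{pseudo-expectation of degree $D$} for \eqref{eq:sys} is a linear functional $\pE$ on polynomials of degree at most $D$ such that
\[
\pE1=1,\qquad\pE[sh]=0,\qquad\pE[s^2g_1\cdots g_l]\geq0.
\]
Here $s$ is any polynomial, $h=0$ is any equality constraint, $g_1\geq0,\dots,g_l\geq0$ are any $l\geq0$ inequality constraints, and the products have degree at most $D$. For $D=O(t)$ this is a semidefinite feasibility problem of size $n^{O(t)}$. Indeed, the $n^{2t}$ moment constraints have degree $4t$, and there are only $n^{O(1)}$ variables and other constraints.

\begin{algorithm}[h]
\caption{Matrix Recovery at Level $t$}\label{alg}
\begin{algorithmic}
\STATE\textbf{input:} The matrix $X$ and the parameters $r,\kappa,b,t$.
\STATE\textbf{1.} Find a pseudo-expectation $\pE$ of degree $c_2t$ for \eqref{eq:sys}, where $c_2$ is a sufficiently large numerical constant.
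\STATE\textbf{output:} $\pE[L]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact recovery]\label{thm:upper}
Let $c_1=10^6$, $\rho\leq1/5$ and $L_0\in\cL(r,\kappa,b)$. Let $t$ be a positive integer, and suppose that
\begin{equation}\label{eq:cond}
\kappa\leq\Big(\frac b{c_1t}\Big)^t,\qquad b\geq c_1\log n,\qquad\kappa(c_1r)^t\leq\sqrt{\frac n{\log n}}.
\end{equation}
Then, with probability at least $1-n^{-10}$ over $\Omega$, the following holds for every admissible $S_0$. The program in Algorithm~\ref{alg} is feasible, and every feasible point satisfies $\pE[L]=L_0$.
\end{theorem}

The two theorems meet in the following regimes, where $n$ is large.

\emph{Bounded rank.} Let $\mu_1\leq n^a$ and $\mu_2\leq n^{1-\delta}$, with fixed $0<a<1/2$ and $0<\delta<1/4$. For every integer $t>a/\delta$, level $t$ recovers $L_0$. For every positive integer $t<a/\delta$, there are instances in which any $2t$ columns look like pure corruption. Over this class the guarantee of \citet{CLMW} needs $\mu_1\mu_2\lesssim n/\log^2n$, that is, $a<\delta$. This is the level $t=1$.

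\emph{Bounded $\mu_1$.} Let $\kappa=6r$, $b\geq\log^2n$ and $r\geq b^3$, and suppose that $\log^2r\leq c\log n\log b$ for a small constant $c$. Put $\theta=\log\kappa/\log b$. Theorem~\ref{thm:lower} applies with $t=\lfloor\theta/3\rfloor$, and Theorem~\ref{thm:upper} applies with $t=\lceil3\theta\rceil$. So the lower bound on $q/\tau$ and the size of the program are both
\[
n^{\Theta(\log r/\log b)}.
\]
For the data of Theorem~\ref{thm:lower}, this exponent compares the number of clusters with their size.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Settings and Some Basic Lemmas}

We use three known results.

\begin{lemma}[{\citealp[Theorem 10.21]{OD}}]\label{lem:hyp}
If $f$ is a polynomial of degree at most $d$ in independent $Ber(p)$ bits and $p\leq1/2$, then $\E f^4\leq(9/p)^d(\E f^2)^2$.
\end{lemma}

\begin{lemma}[{\citealp[Theorems 1.1 and 1.4]{Tropp}}]\label{lem:tropp}
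Let $M_k$ be independent symmetric $d\times d$ matrices with $\|M_k\|\leq\ell$, and let $M=\sum_kM_k$.
\begin{itemize}
\item[1.] If each $M_k$ is positive semidefinite and $u=\lambda_{\min}(\E M)$, then $\Pr(\lambda_{\min}(M)\leq u/2)\leq de^{-u/(8\ell)}$.
\item[2.] If $\E M_k=0$ and $\|\sum_k\E M_k^2\|\leq\ell$, then $\Pr(\lambda_{\max}(M)\geq x)\leq de^{-x^2/(4\ell)}$ for $0<x\leq1$.
\end{itemize}
\end{lemma}

\begin{lemma}[\citealp{LL}]\label{lem:LL}
Let $A$ be a qualified dictionary with orthonormal columns, and let $(A,L_0)$ be independent of $\bar S$. With probability $1-O(n^{-10})$, LRR with $\lambda=8\sqrt n$ returns $AZ=L_0$ for every trimmed $S_0$.
\end{lemma}

\begin{proof}
Take $\epsilon=1/4$ in Section 4 of \citet{LL}. With the stated probability, their certificate proves that $(A^TL_0,\bar S)$ is the unique optimum for the input $L_0+\bar S$, provided that $\|F_1\|_\infty<3/4$. Here $F_1$ is the image of $\lambda^{-1}AUV^T$ under an operator of norm at most $2$, and $U,V$ hold the singular vectors of $A^TL_0$. Thus $\|F_1\|_\infty\leq\|F_1\|_F\leq2\sqrt n/\lambda=1/4$.\footnote{Their choice $\lambda=1/\sqrt n$ rests on an empirical estimate of $F_1$, which we do not use.}

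For trimmed $S_0$ we have $\|\bar S\|_1=\|S_0\|_1+\|\bar S-S_0\|_1$. Hence $\|S_0-M\|_1-\|S_0\|_1\geq\|\bar S-M\|_1-\|\bar S\|_1$ for every $M$, and unique optimality passes from $\bar S$ to $S_0$.
\end{proof}

\subsection{A Critical Lemma}

Within one cluster, a row of $X$ will be all ones with probability $\alpha$, and will consist of errors otherwise. The next lemma changes the law of the errors by a bounded factor so that it cancels the low moments of the all-ones rows.

\begin{lemma}\label{lem:mask}
Let $\nu=Ber(p)^{\otimes b}$, $b\geq2t$ and $0<\alpha\leq(t/(c_\rho b))^t$. There is a probability law $\nu'$ on $\{0,1\}^b$ with $\frac12\nu\leq\nu'\leq\frac32\nu$ such that $\alpha\delta_\one+(1-\alpha)\nu'$ and $\nu$ agree on every set of $2t$ coordinates.
\end{lemma}

\begin{proof}
Expectations are under $\nu$. Let $f$ have degree at most $2t$. There are at most $(eb/(2t))^{2t}$ sets $J$ with $|J|\leq2t$, and $|\chi_J(\one)|\leq p^{-t}$ for each of them. Expanding $f$ in characters and applying Cauchy--Schwarz gives
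\[
|f(\one)-\E f|\leq\Big(\frac{eb}{2pt}\Big)^t(\E f^2)^{1/2}.
\]
By H\"older's inequality, $(\E f^2)^3\leq(\E|f|)^2\,\E f^4$. With Lemma~\ref{lem:hyp} this yields $(\E f^2)^{1/2}\leq(9/p)^t\E|f|$. Therefore
\[
|f(\one)-\E f|\leq\Lambda\,\E|f|,\qquad\Lambda=\Big(\frac{13b}{p^2t}\Big)^t.
\]
By the Hahn--Banach theorem in $L^1(\nu)$, there is a function $g$ with $|g|\leq\Lambda$ such that $\E[gf]=f(\one)-\E f$ for all $f$ of degree at most $2t$. Taking $f=1$ shows that $\E g=0$. Define
\[
\nu'=\Big(1-\frac\alpha{1-\alpha}g\Big)\nu.
\]
Since $\alpha\leq\alpha\Lambda\leq1/4$, this is a probability law with density in $[1/2,3/2]$. For $f$ of degree at most $2t$, the mean of $f$ under the mixture is
\[
\alpha f(\one)+(1-\alpha)\E f-\alpha\big(f(\one)-\E f\big)=\E f.
\]
Every function of $2t$ bits has degree at most $2t$, so the lemma follows.
\end{proof}

\subsection{The Construction}\label{sec:constr}

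Set $\alpha=36\log n/r$ in case (I) and $\alpha=2/\kappa$ in case (II). In both cases
\begin{equation}\label{eq:alpha}
(c_\rho b/t)^t\leq1/\alpha\leq\sqrt n/2.
\end{equation}
Choose disjoint $b$-element sets $C_1,\dots,C_r\subseteq[n]$ uniformly at random, and write $\pi=(C_1,\dots,C_r)$. Independently, let $G\in\{0,1\}^{n\times r}$ have i.i.d.\ $Ber(\alpha)$ entries. Put
\[
L_0=\sum_{k=1}^r(Ge_k)\one_{C_k}^T.
\]
Given $(\pi,G)$, draw the following pieces of $S_0$ independently. On $\{i\}\times C_k$, it is zero if $G_{ik}=1$, and it has the law $\nu'$ of Lemma~\ref{lem:mask} otherwise. In the columns outside the clusters, its entries are i.i.d.\ $Ber(p)$.

\medskip\noindent\textbf{The errors are trimmed.} Condition on $(\pi,G)$ and reveal the entries of $S_0$ in any fixed order. By the density bounds on $\nu'$, the conditional probability that the next entry equals one is at most
\[
\frac{3p/2}{3p/2+(1-p)/2}\leq3p=\rho/2.
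\]
Take i.i.d.\ uniform variables $\omega_{ij}\in[0,1]$, independent of $(\pi,G)$. Generate $S_0$ by setting each entry to one when $\omega_{ij}$ is below its conditional probability. Let $\bar S_{ij}$ be $1$ if $\omega_{ij}\leq\rho/2$, be $-1$ if $\rho/2<\omega_{ij}\leq\rho$, and be $0$ otherwise. Then $\bar S$ has the required law, it is independent of $L_0$, and $S_0$ is trimmed from it.

\medskip\noindent\textbf{(a):} Suppose that $G$ has rank $r$. Then the row space of $L_0$ is spanned by the vectors $\one_{C_k}$, so $\max_j\|V_0^Te_j\|^2=1/b$. The column space is that of $G$, so
\[
\|U_0^Te_i\|^2\leq\|G^Te_i\|^2/\lambda_{\min}(G^TG).
\]
In case (II), $G^TG\geq\alpha n/2=n/\kappa$ except with probability $e^{-\alpha n/8}$, which suffices.

In case (I), Chernoff's bound gives $\|G^Te_i\|^2\leq2\alpha r$ for all $i$, except with probability $ne^{-\alpha r/3}=n^{-11}$. Moreover, $\lambda_{\min}(\E G^TG)\geq n\alpha(1-\alpha)\geq3\alpha n/4$. Lemma~\ref{lem:tropp} with $\ell=r$ gives $\lambda_{\min}(G^TG)\geq3\alpha n/8$, except with probability $re^{-3\alpha n/(32r)}\leq re^{-\sqrt n}$. Hence $\|U_0^Te_i\|^2\leq6r/n$.

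\medskip\noindent\textbf{(b):} Given $\pi$, the rows of $X$ are i.i.d. Within a row, the blocks $C_k$ and the remaining coordinates are independent, and each block has the law $\alpha\delta_\one+(1-\alpha)\nu'$. The claim follows from Lemma~\ref{lem:mask}.

\subsection{The Lower Bounds}

Let $m_J(\pi)$ be the mean of $\chi_J$ on a row of $X$, given $\pi$. For $J\neq\emptyset$, it vanishes unless $|J|>2t$ and $J\subseteq\bigcup_kC_k$. We also have
\begin{equation}\label{eq:coef}
|m_J(\pi)|\leq p^{-|J|/2},\qquad\Pr\Big(J\subseteq\bigcup_kC_k\Big)\leq\Big(\frac{rb}n\Big)^{|J|}\leq n^{-3|J|/4}.
\end{equation}

\noindent\textbf{(c):} Let $\phi=\sum_J\hat\phi_J\chi_J$ be a query, so that $\sum_J\hat\phi_J^2\leq1$. Its mean given $\pi$ differs from its mean under $\mathbb{P}_0$ by $\delta_\phi(\pi)=\sum_{J\neq\emptyset}\hat\phi_Jm_J(\pi)$. By Cauchy--Schwarz and \eqref{eq:coef},
\[
(\E_\pi|\delta_\phi|)^2\leq\sum_{J\neq\emptyset}(\E_\pi|m_J|)^2\leq\sum_{s>2t}n^sp^{-s}n^{-3s/2}\leq n^{-2t/3},
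\]
where the last step uses $p\sqrt n\geq n^{1/3}\geq2$. Hence $\Pr_\pi(|\delta_\phi|>\tau)\leq n^{-t/3}/\tau$.

Answer each query by its mean under $\mathbb{P}_0$ whenever this answer is valid. Fix the random bits of the algorithm. Under $\mathbb{P}_0$ it then asks a fixed sequence of at most $q$ queries. Under $\mathbb{P}_1$ its run is identical unless one of these queries has $|\delta_\phi(\pi)|>\tau$. A union bound finishes the proof.

\medskip\noindent\textbf{(d):} Expand $f$ in the characters $\chi_H$, $H\subseteq[n]^2$. By Cauchy--Schwarz it suffices to prove
\[
\sum_{1\leq|H|\leq t^2}(\E_1\chi_H)^2\leq n^{-t/4}.
\]
Suppose that $H$ meets $a$ rows and $s$ columns and that $\E_1\chi_H\neq0$. Rows are independent given $\pi$, so each of the $a$ rows contains more than $2t$ elements of $H$. Thus $a<t/2$ and $s>2t$. Only those $\pi$ whose clusters cover all $s$ columns contribute, so \eqref{eq:coef} gives $(\E_1\chi_H)^2\leq p^{-|H|}n^{-3s/2}$.

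For fixed rows and columns, the sum of $p^{-|H|}$ over all $H$ is at most $(1+1/p)^{as}$. By \eqref{eq:alpha} we have $(1+1/p)^{2t}\leq\sqrt n$, and so $(1+1/p)^a\leq n^{1/8}$. The whole sum is therefore at most
\[
\sum_{1\leq a<t/2}\ \sum_{s>2t}n^{a+s}\,n^{s/8}\,n^{-3s/2}\leq4n^{t/2}\,n^{-3(2t+1)/8}\leq n^{-t/4}.
\]

\noindent\textbf{(e):} The claim about LRR follows from (a) and Lemma~\ref{lem:LL}. For RPCA, let $Y=(X-p\one\one^T)/(1-p)$. This is a subgradient of $\|\cdot\|_1$ at $X$, so
\[
\|L\|_*+\lambda\|X-L\|_1\geq\lambda\|X\|_1+(1-\lambda\|Y\|)\|L\|_*.
\]
It is thus enough to show that $\|Y\|^2<n$. Condition on $\pi$. The entries of $Y$ are bounded and centered, with variance $v=p/(1-p)\leq1/29$.

The columns outside the clusters form a submatrix of an $n\times n$ matrix with i.i.d.\ entries. The squared norm of the latter is $(4+o(1))vn$ with probability $1-o(1)$ \citep{YBK}. For the at most $n^{1/4}$ other columns, (b) and Hoeffding's inequality show that the Gram matrix is entrywise within $O(\sqrt{n\log n})$ of $vn\Id$, with probability $1-o(1)$. Its norm is then $(1+o(1))vn$. Altogether $\|Y\|^2\leq(5+o(1))vn<n$. This completes the proof of Theorem~\ref{thm:lower}.\qed

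\subsection{Proof of Corollary~\ref{cor:dict}}

A learned dictionary depends on the errors, so we learn it and use it on different columns. Split the columns into two groups by fair coins. Let $X^{(k)}=L^{(k)}+S^{(k)}$ be obtained from $X=L_0+S_0$ by setting the columns outside group $k$ to zero. Run the procedure on $X^{(1)}$, and let $A$ be an orthonormal basis for the dictionary it returns. Solve LRR on $X^{(2)}$ with $\lambda=8\sqrt n$, and accept if $AZ\neq0$.

Under $\mathbb{P}_1$, every cluster has at least $b/4$ points in each group, except with probability $2re^{-b/8}=o(1)$. On this event and that of (a), $L^{(1)}$ lies in $\cL(r,\kappa,b/4)$, and both $L^{(1)}$ and $L^{(2)}$ have column space $U_0$. Since $S^{(1)}$ is trimmed, $A$ is qualified for $L^{(2)}\neq0$ with probability at least $2/3-o(1)$.

In the coupling of Section~\ref{sec:constr}, reveal the first group first. Then $(A,L^{(2)})$ is independent of the variables $\omega_{ij}$ in the second group. Complete $\bar S$ on that group by fresh entries on the first group. Lemma~\ref{lem:LL} now applies to $X^{(2)}$, so we accept with probability at least $2/3-o(1)$. Under $\mathbb{P}_0$ the same argument applies with $L^{(2)}=0$, and we reject with probability at least $2/3-o(1)$.\qed

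\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Feasibility}

\begin{lemma}\label{lem:feas}
With probability at least $1-n^{-10}$, the system \eqref{eq:sys} is satisfied, for every admissible $S_0$, by $L=L_0$, $W=\one_\Omega$, $P=V_0V_0^T$, $Q=U_0U_0^T$ and some $R$.
\end{lemma}

\begin{proof}
Only the last line of \eqref{eq:sys} needs an argument, and it does not involve $S_0$. By Hoeffding's inequality, some moment constraint fails with probability at most $2n^{2t}e^{-n\gamma^2/2}\leq2n^{-16}$.

Let $a_{ij}=\cP_T(e_ie_j^T)$, viewed as a vector. Then $\sum a_{ij}a_{ij}^T=\cP_T$, and \eqref{eq:cond} gives $\|a_{ij}\|^2\leq\kappa/n+1/b\leq2/(c_1\log n)$. Apply the second part of Lemma~\ref{lem:tropp} to
\[
\cP_T\cP_W\cP_T-\rho\cP_T=\sum_{i,j}(W_{ij}-\rho)a_{ij}a_{ij}^T.
\]
Its largest eigenvalue is at most $\epsilon$, except with probability $n^2\cdot n^{-12.5}$. On that event a suitable $R$ exists.
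\end{proof}

Evaluation at this solution is a pseudo-expectation, so the program is feasible. It remains to give a sum-of-squares proof that any two solutions of \eqref{eq:sys} have the same $L$.

\subsection{Settings}

Take two copies $(L,W,P,Q,R)$ and $(L',W',P',Q',R')$ of the variables, each subject to \eqref{eq:sys}. Write $f\preceq g$ if $g-f$ is a sum of terms $sh$ and $s^2g_1\cdots g_l$, as in the definition of $\pE$, each of degree $O(t)$. Identities are understood modulo the equality constraints. We use three rules.
\begin{itemize}
\item[1.] Certificates can be added and multiplied. Their degrees add under multiplication.
\item[2.] $\langle u,v\rangle^2\preceq\|u\|^2\|v\|^2$ for vectors of polynomials, by Lagrange's identity.
\item[3.] $\|\Pi v\|^2\preceq\|v\|^2$ if $\Pi$ or $\Id-\Pi$ is one of $P,Q,P',Q'$. The difference is $\|(\Id-\Pi)v\|^2$.
\end{itemize}
Each product below has either $O(1)$ factors of degree $O(t)$ or $O(t)$ factors of degree $O(1)$. So all degrees are at most $c_2t$ for a numerical constant $c_2$.

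Put $\Delta=L-L'$, $Y=(\Id-Q')Q$ and $Z=(\Id-P')P$, and let $y_i=Y^Te_i$ and $z_j=Z^Te_j$. Since $y_i=Qe_i-QQ'e_i$, we have $\|y_i\|^2\preceq2Q_{ii}+2Q'_{ii}$, and similarly for $z_j$. With $\beta=4/b$, this gives
\begin{equation}\label{eq:rows}
\|y_i\|^2\preceq4\kappa/n,\qquad\|z_j\|^2\preceq\beta.
\end{equation}
By Rule 3, $\|Zv\|^2\preceq\|v\|^2$ and $\|Z^Tv\|^2\preceq\|v\|^2$. The matrix $K=ZZ^T$, whose entries are $\langle z_j,z_k\rangle$, thus satisfies $\|K\|_F^2\preceq\|Z\|_F^2\preceq\tr P\preceq r$. Finally, $YL=(\Id-Q')\Delta$ and $LZ^T=\Delta(\Id-P')$, so
\begin{equation}\label{eq:homog}
\|YL\|_F^2\preceq\|\Delta\|_F^2,\qquad\|ZL^T\|_F^2\preceq\|\Delta\|_F^2.
\end{equation}
For a vector $x$, define $B(x)=\sum_jx_jz_jz_j^T$. Let $B_i=B\big((W'_{ij}-\rho)_{j\in[n]}\big)$.

\subsection{Critical Lemmas}

In the next two lemmas, $w$ is any vector of polynomials of degree $O(1)$. Both bounds are proportional to $\|Zw\|^2$. Through \eqref{eq:homog}, this is what makes the recovery exact and independent of the singular values.

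\begin{lemma}\label{lem:pop}
$\E_\zeta\|B(\zeta)^tw\|^2\preceq(12t/b)^t\|Zw\|^2$.
\end{lemma}

\begin{proof}
We use the standard splitting of multiplication by $\zeta_j$ into parts that raise, lower and preserve the degree. Let $\sigma^2=\rho(1-\rho)$, and let $\chi_J$ now denote the characters of $Ber(\rho)$. Then $\zeta_j=\sigma\chi_j$ and $\zeta_j\chi_j=\sigma+(1-2\rho)\chi_j$.

For $0\leq s<t$, expand $F=B(\zeta)^sw=\sum_{|J|\leq s}F_J\chi_J$, so that $\E\|F\|^2=\sum_J\|F_J\|^2$. The coefficient of $\chi_J$ in $B(\zeta)F$ is $\sigma u_J^++\sigma u_J^-+(1-2\rho)u_J^0$, where
\[
u_J^+=\sum_{j\in J}\langle z_j,F_{J\setminus j}\rangle z_j,\qquad u_J^-=\sum_{j\notin J}\langle z_j,F_{J\cup j}\rangle z_j,\qquad u_J^0=\sum_{j\in J}\langle z_j,F_J\rangle z_j.
\]
The vector $u_J^+$ vanishes unless $|J|\leq s+1$. By Rule 2 and \eqref{eq:rows},
\[
\sum_J\|u_J^+\|^2\preceq(s+1)\beta\sum_J\sum_{j\in J}\langle z_j,F_{J\setminus j}\rangle^2\preceq(s+1)\beta\sum_J\|ZF_J\|^2.
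\]
For the other two terms we use $\|\sum_jx_jz_j\|^2=\|Z^Tx\|^2\preceq\|x\|^2$. It bounds each of $\sum_J\|u_J^-\|^2$ and $\sum_J\|u_J^0\|^2$ by
\[
\sum_J\sum_{j\in J}\langle z_j,F_J\rangle^2\preceq s\beta\sum_J\|F_J\|^2.
\]
Since $2\sigma^2+(1-2\rho)^2\leq1$, Rule 2 gives
\[
\E\|B(\zeta)F\|^2\preceq(s+1)\beta\,\E\|ZF\|^2+2s\beta\,\E\|F\|^2.
\]
For $s=0$ the right side is $\beta\|Zw\|^2$. For $1\leq s<t$ it is $\preceq3t\beta\,\E\|F\|^2$. Chaining these $t$ inequalities proves the lemma.
\end{proof}

\begin{lemma}\label{lem:emp}
$\frac1n\sum_i\|B_i^tw\|^2\preceq\big((12t/b)^t+\gamma r^t\big)\|Zw\|^2$.
\end{lemma}

\begin{proof}
Let $x=Zw$. Expanding $w^TB_i^{2t}w$ gives
\[
\frac1n\sum_i\|B_i^tw\|^2=\E_\zeta\|B(\zeta)^tw\|^2+x^TMx,\qquad M_{j_1j_{2t}}=\sum_{j_2,\dots,j_{2t-1}}d_\bj(W')\prod_{a=1}^{2t-1}K_{j_aj_{a+1}}.
\]
Split the product according to the parity of $a$. The $t$ odd factors use each of $j_1,\dots,j_{2t}$ once. The $t-1$ even factors use each of the inner indices $j_2,\dots,j_{2t-1}$ once. Apply Rule 2 to the sum over the inner indices, and then sum over $j_1$ and $j_{2t}$:
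\[
\|M\|_F^2\preceq\|K\|_F^{2(t-1)}\sum_\bj d_\bj(W')^2\prod_{a\ \mathrm{odd}}K_{j_aj_{a+1}}^2\preceq\gamma^2\|K\|_F^{4t-2}\preceq\eta^2,
\]
where $\eta=\gamma r^t$. Hence $\|Mx\|^2\preceq\eta^2\|x\|^2$, and
\[
x^TMx\preceq\frac\eta2\|x\|^2+\frac1{2\eta}\|Mx\|^2\preceq\eta\|x\|^2.
\]
Lemma~\ref{lem:pop} bounds the remaining term.
\end{proof}

\subsection{The Certificate}

\begin{lemma}\label{lem:cert}
Under \eqref{eq:cond}, $\|W'\circ\Delta\|_F^2\preceq0.46\|\Delta\|_F^2$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_T+N$, where $N=(\Id-Q')\Delta(\Id-P')=YLZ^T$. Then $\|\Delta\|_F^2=\|\Delta_T\|_F^2+\|N\|_F^2$. The constraint involving $R'$ gives
\begin{equation}\label{eq:tan}
\|W'\circ\Delta_T\|_F^2\preceq(\rho+\epsilon)\|\Delta_T\|_F^2.
\end{equation}
For the other part, let $v_i=L^Ty_i$. Then $N_{ij}=\langle v_i,z_j\rangle$, so
\begin{equation}\label{eq:nor}
\|W'\circ N\|_F^2=\rho\|N\|_F^2+\sum_iv_i^TB_iv_i.
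\end{equation}
The univariate polynomial $\epsilon+\epsilon^{1-2t}x^{2t}-x$ is nonnegative on $\mathbb{R}$, and hence is a sum of squares. Substitute the symmetric matrix $B_i$ for $x$, and then use Rule 2 and \eqref{eq:rows}:
\[
v_i^TB_iv_i\preceq\epsilon\|v_i\|^2+\epsilon^{1-2t}\|B_i^tL^Ty_i\|^2\preceq\epsilon\|v_i\|^2+\epsilon^{1-2t}\,\frac{4\kappa}n\|B_i^tL^T\|_F^2.
\]
Sum over $i$, noting that $\sum_i\|v_i\|^2=\|YL\|_F^2$. Applying Lemma~\ref{lem:emp} to each column of $L^T$, and then \eqref{eq:homog}, we obtain
\[
\sum_iv_i^TB_iv_i\preceq\epsilon\Big(1+4\kappa\epsilon^{-2t}(12t/b)^t+4\kappa\epsilon^{-2t}\gamma r^t\Big)\|\Delta\|_F^2.
\]
By \eqref{eq:cond}, the second term in the bracket is at most $4(0.12)^t\leq1/2$, and the third is at most $24\sqrt t\,10^{-2t}\leq1/2$. So the left side is $\preceq2\epsilon\|\Delta\|_F^2$. Together with \eqref{eq:tan} and \eqref{eq:nor}, this gives
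\[
\|W'\circ\Delta\|_F^2\preceq2\|W'\circ\Delta_T\|_F^2+2\|W'\circ N\|_F^2\preceq(2\rho+6\epsilon)\|\Delta\|_F^2=0.46\|\Delta\|_F^2.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:upper}. The first line of \eqref{eq:sys} implies $(1-W_{ij})(1-W'_{ij})\Delta_{ij}=0$. Hence
\[
\Delta_{ij}^2=(W_{ij}\Delta_{ij})^2+(W'_{ij}\Delta_{ij})^2-(W_{ij}W'_{ij}\Delta_{ij})^2.
\]
Lemma~\ref{lem:cert} also holds with the two copies exchanged, so
\[
\|\Delta\|_F^2\preceq\|W\circ\Delta\|_F^2+\|W'\circ\Delta\|_F^2\preceq0.92\|\Delta\|_F^2.
\]
Thus $\|L-L'\|_F^2\preceq0$.

Substitute the solution of Lemma~\ref{lem:feas} for the primed variables. Their equality constraints become zero and their inequality constraints become nonnegative numbers. What remains is a certificate of $\|L-L_0\|_F^2\preceq0$ from \eqref{eq:sys}, of degree at most $c_2t$. Every feasible $\pE$ is nonnegative on squares, and so
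\[
\|\pE[L]-L_0\|_F^2\leq\pE\|L-L_0\|_F^2\leq0.
\]
This proves Theorem~\ref{thm:upper}.\qed

\section{Conclusion and Future Work}\label{sec:con}

A qualified dictionary removes $\mu_2$ from the conditions for recovery, but $\mu_2$ returns in the cost of finding that dictionary. Within the ranges of our theorems, the relevant comparison is between $\mu_1r_0$ and $(b/t)^t$, where $b=n/(\mu_2r_0)$. Sufficiently far below this scale, a program of size $n^{O(t)}$ recovers the data. Sufficiently far above it, the errors can make any $2t$ columns look like pure corruption. At rank one the two bounds differ by a factor $C^t$. Several questions remain.
\begin{itemize}
\item[$\diamond$] Our lower bounds are for statistical queries and low-degree polynomials. We do not have a reduction from a standard hardness assumption.
\item[$\diamond$] The construction trims the errors, or hides some of them under arbitrarily small noise. It says nothing about noiseless data in which every entry of $\Omega$ is promised to be wrong.
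\item[$\diamond$] The factor $r^t$ in \eqref{eq:cond} comes from Lemma~\ref{lem:emp}. We do not know whether it is necessary. Removing it would extend the agreement of the two exponents to $\mu_1r_0\leq n^{1/2-\epsilon}$.
\end{itemize}

\end{document}
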